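\documentclass[a4paper,12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[left=2cm,right=2cm,top=2.2cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{rema}{Remark}[section]
\newtheorem{algo}{Algorithm}
\newcommand{\ff}{\mathfrak f}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[A deterministic proof for Krylov-projected iterated Tikhonov methods]{A Short Deterministic Proof of the Regularization Property of Randomized Krylov-Projected Iterated Tikhonov Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\textbf{Abstract.} Verma, Bajpai and Giri recently proved that the methods \texttt{RIGKT} and \texttt{RIAT}, stopped by a global discrepancy test, converge almost surely and in mean square to the penalty-minimizing solution of the projected system as the noise vanishes. We give a short proof of their theorem that needs no exact-data iteration, no stability lemma and no probabilistic argument. It combines the usual descent estimate for the Bregman distance with the Cauchy--Schwarz inequality, lower semi-continuity and the divergence of the harmonic series. The setting is that of the original proof: fixed projected operators, a solvable projected system, a strongly convex penalty, positive noise levels, nonincreasing regularization parameters, inner loops of bounded length, and the same step-size condition. We obtain an explicit error bound that does not depend on the sampled indices. The convergence is therefore uniform over all sample paths.

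\medskip
\noindent\textbf{Keywords:} ill-posed problems; randomized regularization; Krylov projection; discrepancy principle; Bregman distance.
\end{quote}

\section{Introduction}

Tomography, deblurring and many other inverse problems lead to a finite family of ill-posed linear equations
\begin{equation}\label{model}
\mathcal T_iu=v_i,\qquad i=1,\ldots,q,
\end{equation}
between Hilbert spaces. The right-hand sides are known only through measurements $v_i^\delta$ with $\|v_i^\delta-v_i\|\le\delta_i$, and we write $\delta:=(\delta_1^2+\cdots+\delta_q^2)^{1/2}$. One solution is singled out by minimizing a proper, lower semi-continuous, strongly convex penalty $\ff$, which may be nonsmooth and may take the value $+\infty$. General background can be found in \cite{EHN}.

Extending nonstationary iterated Tikhonov regularization \cite{HG} to such penalties, Jin and Lu \cite{JL} studied the scheme
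\begin{equation}\label{JLscheme}
\begin{cases}
u_j=\arg\min_u\{\ff(u)-\ip{\zeta_j}{u}\},\\
\zeta_{j+1}=\zeta_j-t_j\mathcal T^*(\gamma_jI+\mathcal T\mathcal T^*)^{-1}(\mathcal Tu_j-v^\delta),
\end{cases}
\end{equation}
where $\mathcal T=(\mathcal T_1,\ldots,\mathcal T_q)$. Verma, Bajpai and Giri \cite{VBG} start from a randomized version of \eqref{JLscheme} and replace each discretized operator by a Golub--Kahan or an Arnoldi approximation. They call the resulting methods \texttt{RIGKT} and \texttt{RIAT}. Following Huang, Jin, Lu and Zhang \cite{HJLZ}, they alternate short runs of random updates with a discrepancy test on all equations. Their main result \cite[Theorems~4.2 and~5.2]{VBG} says that the methods stop after finitely many steps, and that the output converges almost surely and in mean square to the $\ff$-minimizing solution $u^\dagger$ of the projected system as $\delta\to0$.

The proof in \cite{VBG} follows a classical route \cite{HNS,JW,JL}, which is also used for other stochastic methods \cite{GJ}. It introduces a second algorithm for exact data and constructs an event of probability one on which its residuals are square summable. Convergence on that event is deduced from an abstract Cauchy-type criterion. A stability lemma then links the two algorithms, and a case distinction on $\liminf_{\delta\to0}k_\delta$, where $k_\delta$ is the stopping index, completes the argument. A different route estimates the noisy iterates directly against a dual comparison element; see \cite{JWdual} and the recent work of Jin \cite{Jin}. The latter treats stochastic mirror descent with prescribed step sizes and without the preconditioner in \eqref{JLscheme}. It uses a recursion for an auxiliary dual variable and Fenchel--Rockafellar duality, and it gives order-optimal rates in expectation under variational source conditions.

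We show that the theorem of \cite{VBG} needs neither route. After $J$ steps, the Bregman error is by definition
\begin{equation}\label{split}
\big[\ff(u^\dagger)-\ff(u_J)\big]+\ip{\zeta_J}{u_J-u^\dagger}.
\end{equation}
By lower semi-continuity, the bracket has a small upper bound whenever the residual is small. The pairing is at most a constant times $\sqrt J$ times a weighted residual. The residuals that trigger updates are square summable, whereas $\sum 1/J$ diverges. Hence, for small noise, the weighted residual is much smaller than $1/\sqrt J$ at one of the early discrepancy tests. The error is small at that test, and it never increases afterwards.

The ingredients have earlier sources. The descent estimate and the termination argument are standard \cite{JW,JL,HJLZ,VBG}, and we include their proofs. Our bound on the pairing uses the monotonicity of $\gamma_j$ in the same way as \cite[proof of Theorem~4.1]{VBG}. Selecting an index at which a square-summable sequence is small compared with the reciprocal of its partial sum is a device of Boyle and Dykstra \cite{BD} and of Jones \cite{Jones}; see \cite[Lemma~30.6]{BC}, and \cite{Pinto} for a quantitative form. Transferring a bound from a fixed horizon to the stopping index by monotonicity also appears in \cite{Jin}. What we add is the observation that the selection can be made on a finite stretch of the \emph{noisy} iteration, with constants independent of the sample path, and that this already proves the whole theorem.

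\subsection{Contributions.}
We work under the hypotheses of \cite{VBG}, listed in Assumption~\ref{ass}, with inner loops of bounded length. As in the proof given there, the Krylov factors are held fixed as $\delta\to0$.
\begin{itemize}
\item We give one self-contained proof of the regularization property for both \texttt{RIGKT} and \texttt{RIAT}. Apart from the definition of the algorithm, nothing is taken from \cite{VBG} without proof.
\item We bound the error of the output by an explicit deterministic quantity. Convergence thus holds uniformly over all index sequences and all admissible data, which implies both almost sure and mean-square convergence.
\end{itemize}

\subsection{Organization.}
Section~\ref{sec:prelim} collects three elementary facts, and Section~\ref{sec:methods} puts the two methods in a common form. Section~\ref{sec:conv} contains the proof. Section~\ref{sec:riat} records the result for \texttt{RIAT} and discusses the hypotheses. Section~\ref{sec:concl} concludes.

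\section{Preliminaries}\label{sec:prelim}

All spaces are real Hilbert spaces. In \cite{VBG} they are Euclidean after discretization, but we shall not need finite dimension. For the standard facts quoted in this section, see \cite{BC}.

\subsection{Tools from convex analysis}
Let $\ff:\mathcal U\to\mathbb R\cup\{+\infty\}$ be proper, lower semi-continuous and $\nu$-strongly convex with $\nu>0$, meaning that $\ff-\nu\|\cdot\|^2$ is convex. Such a function is weakly lower semi-continuous. For each $\zeta\in\mathcal U$, the function $\ff-\ip{\zeta}{\cdot}$ has a unique minimizer $u$, and $\zeta\in\partial\ff(u)$. The associated Bregman distance satisfies
\begin{equation}\label{bregman}
D_\ff^\zeta(\bar u,u):=\ff(\bar u)-\ff(u)-\ip{\zeta}{\bar u-u}\ \ge\ \nu\|\bar u-u\|^2,\qquad \bar u\in\dom\ff .
\end{equation}

\begin{lemma}\label{lem:three}
If $\zeta\in\partial\ff(u)$, $\zeta'\in\partial\ff(u')$ and $\bar u\in\dom\ff$, then
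\[
D_\ff^{\zeta'}(\bar u,u')-D_\ff^{\zeta}(\bar u,u)\le\ip{\zeta'-\zeta}{u-\bar u}+\frac1{4\nu}\|\zeta'-\zeta\|^2 .
\]
\end{lemma}
\begin{proof}
The left-hand side equals $\ip{\zeta'-\zeta}{u-\bar u}+\ip{\zeta'-\zeta}{u'-u}-D_\ff^\zeta(u',u)$. By \eqref{bregman}, the last two terms contribute at most $\|\zeta'-\zeta\|\,\|u'-u\|-\nu\|u'-u\|^2\le\|\zeta'-\zeta\|^2/(4\nu)$.
\end{proof}

\subsection{Tools from functional analysis}
\begin{lemma}\label{lem:R}
Let $L=UBV^*$, where $B$ is bounded, $U^*U=I$ and $V^*V=I$. For $\gamma>0$ put $R(\gamma):=(\gamma I+BB^*)^{-1/2}U^*$. Then, for all vectors $y$ and $w$,
\begin{enumerate}[(a)]
\item $\|R(\gamma)\|\le\gamma^{-1/2}$, and $\|R(\gamma)y\|$ is a nonincreasing function of $\gamma$;
\item $\|R(\gamma)L\|\le1$ and $\|Lw\|\le(\gamma+\|B\|^2)^{1/2}\|R(\gamma)Lw\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $A=\gamma I+BB^*$. Part (a) follows from $\|R(\gamma)y\|^2=\ip{A^{-1}U^*y}{U^*y}$. For (b), note that $R(\gamma)L=A^{-1/2}BV^*$. Hence $(R(\gamma)L)(R(\gamma)L)^*=A^{-1/2}BB^*A^{-1/2}\le I$ and $Lw=UA^{1/2}R(\gamma)Lw$.
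\end{proof}

\subsection{The projected problem}\label{sec:projected}
Let $T_i:\mathcal U\to\mathcal V_i$, $i=1,\ldots,q$, be bounded linear operators; they will be the Krylov approximations of the $\mathcal T_i$. Put $T=(T_1,\ldots,T_q)$ and $v=(v_1,\ldots,v_q)$, and use the Hilbert product norm. Suppose that
\[
\mathcal S:=\{u\in\dom\ff: Tu=v\}
\]
is nonempty. By strong convexity, $\ff$ has a unique minimizer $u^\dagger$ on $\mathcal S$. The function
\begin{equation}\label{omega}
\omega(s):=\ff(u^\dagger)-\inf\{\ff(u):\|Tu-v\|\le s\},\qquad s\ge0,
\end{equation}
measures how far the penalty can drop when a residual of size $s$ is allowed.

\begin{lemma}\label{lem:omega}
The function $\omega$ is finite and nondecreasing, and $\lim_{s\to0}\omega(s)=\omega(0)=0$.
\end{lemma}
\begin{proof}
Let $u_0$ minimize $\ff$ on $\mathcal U$. By \eqref{bregman}, $\ff\ge\ff(u_0)+\nu\|\cdot-u_0\|^2$, so $\omega$ is finite and the sublevel sets of $\ff$ are bounded. Clearly $\omega$ is nondecreasing and $\omega(0)=0$. If the limit were positive, there would be $\eta>0$ and a sequence $w_m$ with $Tw_m\to v$ and $\ff(w_m)\le\ff(u^\dagger)-\eta$. A weak cluster point $w$ of this bounded sequence would satisfy $Tw=v$ and $\ff(w)\le\ff(u^\dagger)-\eta$, contrary to the choice of $u^\dagger$.
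\end{proof}

\section{The methods}\label{sec:methods}

Fix a discretization level $n$ and a Krylov dimension $l$, and let $\mathcal T_{i,n}$ be the matrix that discretizes $\mathcal T_i$. From now on $\ff$, $v_i$ and $v_i^\delta$ denote the discretized penalty and data. Both methods use approximations of the form
\begin{equation}\label{factor}
T_i=U_iB_iV_i^*,\qquad U_i^*U_i=I,\quad V_i^*V_i=I .
\end{equation}
This is the only property of the Krylov processes that enters the proof.

\subsection{\texttt{RIGKT} method}
Running $l$ steps of Golub--Kahan bidiagonalization gives $\mathcal T_{i,n}V_{l,i}=U_{l+1,i}B_{l+1,l,i}$, where $U_{l+1,i}$ and $V_{l,i}$ have orthonormal columns. Here
\begin{equation}\label{GK}
(U_i,B_i,V_i)=(U_{l+1,i},B_{l+1,l,i},V_{l,i}),
\end{equation}
and $u^\dagger$ is the vector denoted by $u^\dagger_{n,l}$ in \cite{VBG}.

\subsection{\texttt{RIAT} method}
For square matrices, $l$ Arnoldi steps give $\mathcal T_{i,n}\tilde V_{l,i}=\tilde V_{l+1,i}H_{l+1,l,i}$, where $\tilde V_{l+1,i}$ and $\tilde V_{l,i}$ have orthonormal columns. Here
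\begin{equation}\label{Arn}
(U_i,B_i,V_i)=(\tilde V_{l+1,i},H_{l+1,l,i},\tilde V_{l,i}),
\end{equation}
and $u^\dagger$ is the vector denoted by $\tilde u^\dagger_{n,l}$ in \cite{VBG}.

\section{Convergence Analysis}\label{sec:conv}

\begin{assumption}\label{ass}
\leavevmode
\begin{enumerate}[(i)]
\item The penalty $\ff$ is proper, lower semi-continuous and $\nu$-strongly convex. The operators $T_i$ have fixed factorizations \eqref{factor}, and $\mathcal S\neq\emptyset$.
\item The regularization parameters satisfy $\gamma_0\ge\gamma_1\ge\cdots>0$. The constants $\tau>1$ and $\mu_0,\mu_1>0$ satisfy
\[
\mathfrak C_0:=1-\frac1\tau-\frac{\mu_0}{4\nu}>0 .
\]
\item The data satisfy $\|v_i^\delta-v_i\|\le\delta_i$, where $\delta_i>0$ for every $i$.
\end{enumerate}
\end{assumption}

These are the hypotheses under which \cite{VBG} works. In particular, monotonicity of $\{\gamma_j\}$ is imposed in Section~2.3 of that paper, and positivity of the $\delta_i$ is used in its Lemma~4.2. The fixed factorizations are discussed in Remark~\ref{rem:factors}.

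Inner and outer updates obey the same formula, so we count them with a single index $j$. Let $m_0,m_1,\ldots\ge1$ be the prescribed lengths of the inner loops. The $k$-th discrepancy test takes place at step
\[
j_k:=m_0+\cdots+m_{k-1}+k-1\ \ge1,\qquad k\ge1,
\]
and we call these steps \emph{checks}. We write $R_{j,i}:=(\gamma_jI+B_iB_i^*)^{-1/2}U_i^*$ and suppress the dependence of the iterates on the data.

\begin{algo}[\cite{VBG}]\label{alg}
Set $\zeta_0=0$. For $j=0,1,\ldots$ do the following.
\begin{enumerate}[1.]
\item Compute $u_j=\arg\min_u\{\ff(u)-\ip{\zeta_j}{u}\}$.
\item If $j$ is a check, let $I_j=\{1,\ldots,q\}$. Otherwise let $I_j=\{i_j\}$, with $i_j$ drawn uniformly from $\{1,\ldots,q\}$.
\item Compute $h_{j,i}=R_{j,i}(T_iu_j-v_i^\delta)$ for $i\in I_j$, and
\[
\Delta_j=\{i\in I_j:\gamma_j\|h_{j,i}\|^2>\tau^2\delta_i^2\},\quad
\Phi_j=\sum_{i\in\Delta_j}\|h_{j,i}\|^2,\quad
g_j=\sum_{i\in\Delta_j}(R_{j,i}T_i)^*h_{j,i}.
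\]
\item If $j=j_k$ is a check and $\Delta_j=\emptyset$, set $k_\delta=k$, return $(u_*^\delta,\zeta_*^\delta)=(u_j,\zeta_j)$ and stop.
\item Set $\zeta_{j+1}=\zeta_j-t_jg_j$, where $t_j=\min\{\mu_0\Phi_j/\|g_j\|^2,\mu_1\}$ if $g_j\ne0$, and $t_j=\mu_1$ otherwise.
\end{enumerate}
\end{algo}

Since $(R_{j,i}T_i)^*=V_iB_i^*(\gamma_jI+B_iB_i^*)^{-1/2}$, the choices \eqref{GK} and \eqref{Arn} give exactly Algorithms~1 and~3 of \cite{VBG}. The outer iterate $u^\delta_{n,k}$ there is our $u_{j_k}$. The value of $t_j$ when $g_j=0$ has no effect on the iterates. The start $\zeta_0=0$ is that of \cite[(1.8), (1.9)]{VBG}; other starts are covered in Remark~\ref{rem:start}.

Fix any sample path, that is, any sequence of indices $i_j$. Put
\[
\Gamma_j:=D_\ff^{\zeta_j}(u^\dagger,u_j),\quad
\bar\mu:=\min\Big\{\frac{\mu_0}{q},\mu_1\Big\},\quad
E:=\frac{\Gamma_0}{\mathfrak C_0\bar\mu},\quad
b:=\Big(\gamma_0+\max_i\|B_i\|^2\Big)^{1/2}.
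\]
The constants $\bar\mu$, $E$ and $b$ depend on neither the path nor the noise. Because $T_iu^\dagger=v_i$, Lemma~\ref{lem:R}(a) gives
\begin{equation}\label{noise}
\|R_{j,i}T_i(u_j-u^\dagger)-h_{j,i}\|=\|R_{j,i}(v_i^\delta-v_i)\|\le\frac{\delta_i}{\sqrt{\gamma_j}},\qquad i\in I_j.
\end{equation}

\subsection{Monotonicity and finite termination}

\begin{lemma}\label{lem:mono}
Under Assumption~\ref{ass}, $\Gamma_j$ is nonincreasing and $\sum_j\Phi_j\le E$, the sum being over all steps that are reached.
\end{lemma}
\begin{proof}
For $i\in\Delta_j$, the right-hand side of \eqref{noise} is at most $\|h_{j,i}\|/\tau$. Therefore
\[
\ip{g_j}{u_j-u^\dagger}=\sum_{i\in\Delta_j}\ip{h_{j,i}}{R_{j,i}T_i(u_j-u^\dagger)}\ge\Big(1-\frac1\tau\Big)\Phi_j .
\]
By definition $t_j\|g_j\|^2\le\mu_0\Phi_j$. Lemma~\ref{lem:R}(b) gives $\|g_j\|^2\le q\Phi_j$, so that $t_j\ge\bar\mu$. Now Lemma~\ref{lem:three} yields
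\[
\Gamma_{j+1}-\Gamma_j\le-t_j\ip{g_j}{u_j-u^\dagger}+\frac{t_j^2}{4\nu}\|g_j\|^2\le-\mathfrak C_0t_j\Phi_j\le-\mathfrak C_0\bar\mu\,\Phi_j .
\]
Sum over $j$, using $\Gamma_j\ge0$ and the fact that $\Phi_j=0$ at a check where the algorithm stops.
\end{proof}

\begin{lemma}\label{lem:stop}
Under Assumption~\ref{ass}, Algorithm~\ref{alg} stops, and $k_\delta\le1+\gamma_0E/(\tau^2\min_i\delta_i^2)$.
\end{lemma}
\begin{proof}
Each check at which the algorithm does not stop contributes more than $\tau^2\min_i\delta_i^2/\gamma_0$ to the sum in Lemma~\ref{lem:mono}.
\end{proof}

\subsection{Regularization property}
We first bound the error at a single check. Define
\[
\Psi(s):=\omega(bs)+\mu_1\sqrt E\,s,\qquad s\ge0.
\]
By Lemma~\ref{lem:omega}, $\Psi$ is nondecreasing and $\Psi(s)\to0$ as $s\to0$.

\begin{lemma}\label{lem:check}
Under Assumption~\ref{ass}, at every check $J$ that is reached,
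\[
\Gamma_J\le\Psi\Big(\sqrt{J\Phi_J}+(1+\tau)\,\delta\sqrt{J/\gamma_J}\Big).
\]
\end{lemma}
\begin{proof}
Put $e=u_J-u^\dagger$ and $\rho=\big(\sum_{i=1}^q\|R_{J,i}T_ie\|^2\big)^{1/2}$. All $q$ equations are tested at step $J$, and those outside $\Delta_J$ satisfy $\|h_{J,i}\|\le\tau\delta_i/\sqrt{\gamma_J}$. Thus \eqref{noise} and the triangle inequality in $\mathbb R^q$ give
\begin{equation}\label{rho}
\rho\le\sqrt{\Phi_J}+(1+\tau)\,\delta/\sqrt{\gamma_J}.
\end{equation}

We estimate the two terms of $\Gamma_J$ in \eqref{split}. By Lemma~\ref{lem:R}(b), $\|Tu_J-v\|=\|Te\|\le b\rho$. Hence, by \eqref{omega},
\[
\ff(u^\dagger)-\ff(u_J)\le\omega(b\rho).
\]
For $j<J$ we have $\gamma_j\ge\gamma_J$, so $\|R_{j,i}T_ie\|\le\|R_{J,i}T_ie\|$ by Lemma~\ref{lem:R}(a). Applying the Cauchy--Schwarz inequality first in $i$ and then in $j$, and using Lemma~\ref{lem:mono}, we find
\[
\ip{\zeta_J}{e}=-\sum_{j=0}^{J-1}t_j\sum_{i\in\Delta_j}\ip{h_{j,i}}{R_{j,i}T_ie}
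\le\mu_1\rho\sum_{j=0}^{J-1}\sqrt{\Phi_j}\le\mu_1\sqrt{E}\,\sqrt J\rho .
\]
Since $J\ge1$, adding the two bounds gives $\Gamma_J\le\Psi(\sqrt J\rho)$. Now insert \eqref{rho}.
\end{proof}

It remains to choose a good check. Let $\sigma_K:=\sum_{k=1}^K1/j_k$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold and let $\{m_k\}$ be bounded. Then Algorithm~\ref{alg} stops along every sample path, and for every integer $K\ge1$,
\begin{equation}\label{bound}
\nu\|u_*^\delta-u^\dagger\|^2\le D_\ff^{\zeta_*^\delta}(u^\dagger,u_*^\delta)\le
\Psi\Big(\sqrt{E/\sigma_K}+(1+\tau)\,\delta\sqrt{j_K/\gamma_{j_K}}\Big).
\end{equation}
As $\delta\to0$, the Bregman distance in \eqref{bound} tends to zero, uniformly over all sample paths and all data satisfying Assumption~\ref{ass}(iii). In particular,
\[
\lim_{\delta\to0}D_\ff^{\zeta_*^\delta}(u^\dagger,u_*^\delta)=0,\qquad \lim_{\delta\to0}\|u_*^\delta-u^\dagger\|=0
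\]
along every sample path, hence almost surely, and
\[
\lim_{\delta\to0}\mathbb E\big[D_\ff^{\zeta_*^\delta}(u^\dagger,u_*^\delta)\big]=0,\qquad
\lim_{\delta\to0}\mathbb E\big[\|u_*^\delta-u^\dagger\|^2\big]=0 .
\]
\end{theorem}
\begin{proof}
Termination is Lemma~\ref{lem:stop}. We claim that some $k\le\min\{K,k_\delta\}$ satisfies
\begin{equation}\label{select}
j_k\Phi_{j_k}\le E/\sigma_K .
\end{equation}
If $k_\delta\le K$, take $k=k_\delta$, for which $\Phi_{j_k}=0$. Otherwise the first $K$ checks are all reached, and Lemma~\ref{lem:mono} gives
\[
\sigma_K\min_{k\le K}\,j_k\Phi_{j_k}\le\sum_{k=1}^K\Phi_{j_k}\le E .
\]
This proves the claim. By monotonicity, the Bregman error of the output is at most $\Gamma_{j_k}$. Lemma~\ref{lem:check}, together with \eqref{select}, $j_k/\gamma_{j_k}\le j_K/\gamma_{j_K}$ and \eqref{bregman}, now gives \eqref{bound}.

If $m_k\le M$ for all $k$, then $j_k\le(M+1)k$, so $\sigma_K\to\infty$. Given $\varepsilon>0$, choose $s>0$ with $\Psi(2s)\le\varepsilon$, and then $K$ with $\sqrt{E/\sigma_K}\le s$. The right-hand side of \eqref{bound} is at most $\varepsilon$ as soon as
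\[
\delta\le\frac{s}{1+\tau}\sqrt{\gamma_{j_K}/j_K}.
\]
This threshold does not depend on the path or on the data, so the convergence is uniform. Finally, for given data, Lemma~\ref{lem:stop} shows that the output is a function of a fixed finite number of the indices $i_j$. It is therefore measurable, and \eqref{bound} also bounds the expectations.
\end{proof}

With the factors \eqref{GK}, Theorem~\ref{thm:main} contains \cite[Theorem~4.2]{VBG}.

\section{The \texttt{RIAT} Framework and Further Results}\label{sec:riat}

The Arnoldi case, \cite[Theorem~5.2]{VBG}, requires no separate analysis.

\begin{theorem}\label{thm:riat}
Let Assumption~\ref{ass} hold for the factors \eqref{Arn}, and let $\{m_k\}$ be bounded. Then \texttt{RIAT} stops along every sample path, and all conclusions of Theorem~\ref{thm:main} hold with $u^\dagger=\tilde u^\dagger_{n,l}$.
\end{theorem}
\begin{proof}
\texttt{RIAT} is Algorithm~\ref{alg} with the factors \eqref{Arn}, which satisfy \eqref{factor}.
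\end{proof}

\begin{rema}[Exact data]
The exact-data results \cite[Theorems~4.1 and~5.1]{VBG} follow from the same lines. Keep $\{m_k\}$ bounded, let all $\delta_i=0$, and suppose $\mu_0<4\nu$. The algorithm then does not depend on $\tau$, so we may take $\tau$ large enough that $\mathfrak C_0>0$. Positivity of the $\delta_i$ was used only in Lemma~\ref{lem:stop}. If the algorithm stops, Lemma~\ref{lem:check} shows that it returns $u^\dagger$. If it does not, the selection \eqref{select} gives $\Gamma_{j_K}\le\Psi(\sqrt{E/\sigma_K})\to0$ along every sample path.
\end{rema}

\begin{rema}[Longer loops and unprojected operators]
Boundedness of $\{m_k\}$ served only to ensure $\sum_k1/j_k=\infty$. Theorem~\ref{thm:main} therefore remains true when $m_k=O(\log k)$. Taking $U_i=I$, $V_i=I$ and $B_i=\mathcal T_i$ gives the theorem for the unprojected system \eqref{model} in Hilbert spaces of any dimension.
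\end{rema}

\begin{rema}[Other starting points]\label{rem:start}
For an arbitrary $\zeta_0$, replace $\ff$ by $\ff-\ip{\zeta_0}{\cdot}$ and $\zeta_j$ by $\zeta_j-\zeta_0$. This changes neither the $u_j$ nor the Bregman distances. The theorem thus holds with $u^\dagger$ replaced by the minimizer of $\ff-\ip{\zeta_0}{\cdot}$ on $\mathcal S$. For $\zeta_0\in\operatorname{Ran}(T^*)$ the linear term is constant on $\mathcal S$, and the limit is again $u^\dagger$.
\end{rema}

\begin{rema}[Dependence of the factors on the data]\label{rem:factors}
In \cite[Section~3]{VBG} the Krylov processes are started from the measured data. The convergence analysis there, however, uses the same matrices and the same limit $u^\dagger_{n,l}$ for every noise level and for exact data. Assumption~\ref{ass}(i) makes this convention explicit. The estimate \eqref{bound} concerns a single data set, so it is also valid for factors computed from $v^\delta$, provided that $\mathcal S\ne\emptyset$ for those factors. In that case $u^\dagger$, $E$ and $\omega$ vary with the data, while $\|B_i\|\le\|\mathcal T_{i,n}\|$. The bound still tends to zero if $E$ stays bounded and $\omega(s)\to0$ uniformly as $s\to0$. We make no convergence claim for recomputed factors without such uniformity.
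\end{rema}

\section{Conclusion}\label{sec:concl}

For a fixed, solvable projected system, the regularization property of \texttt{RIGKT} and \texttt{RIAT} is a deterministic fact. It follows from the descent estimate, one bound at a discrepancy test, and the divergence of the harmonic series. The distribution of the sampled indices plays no role. The methods themselves are unchanged, and we refer to \cite[Section~6]{VBG} for numerical experiments.

Two questions are not settled here. First, \eqref{bound} is not meant to be sharp, because $\sigma_K$ grows only logarithmically. It would be interesting to obtain rates like those of \cite{Jin} for these methods. Second, a complete treatment of Krylov spaces that are recomputed for each data set would have to account for the projection error when the projected exact system has no solution.

\end{document}
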